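\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}

\title{Precision-based designs for arbitrary outcome distributions under a bound on effect heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A precision-based design runs an experiment until the average treatment effect is known to within $\pm d$. The usual design needs a finite outcome variance, and its sample size is proportional to that variance. We ask how many units are necessary when the outcome distribution is unrestricted, but the standard deviation of the unit-level effects (or their central $L^q$ norm, $1<q\le2$) is known to be at most $M$. For independent and identically distributed units, we construct a sequential design with finite-sample coverage, size and power under this assumption alone. If $d\to0$ and $M/d\to\kappa$, its sample size is asymptotically at most the classical one with the variance replaced by a functional $\sigma_\kappa^2(F)$ of the control distribution $F$. This functional is finite for every $F$ and is the inverse Fisher information at $\kappa=0$. It equals a finite, positive variance exactly when $\kappa$ is at least the Stein discrepancy of $F$. For every $F$, and all $\kappa$ with at most one exception, the constant is sharp: even when the true effect is constant, no valid design stays below a smaller one with probability tending to one. In expectation, at most 30\% can then be saved for equal-tailed 95\% intervals, and a vanishing share at high confidence. The same conclusions hold for fixed $M$ when $F$ has a dominant right tail with a power-law density of index $a<q$. For $q=2$ the optimal sample size is then of order $d^{-4/a}$, even if the outcomes have no mean.
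\end{abstract}

\section{Introduction}

The size of a randomized experiment is normally derived from the variance of the outcome. \citet{ns} point out that this variance need not be guessed when units arrive sequentially. Building on \citet{chow}, their fixed-width confidence interval design (FWCID) stops when the standard interval around the difference in means has half-width $d$. Their fixed-power design (FPD) does the same for a test. With balanced assignment and a common finite variance $\sigma^2$, a 95\% interval costs about
\begin{equation}
4\cdot1.96^2\,\sigma^2/d^2 \label{eq:classical}
\end{equation}
units, and its coverage is correct in the limit $d\to0$.

For outcomes such as revenue per user, the variance is driven by a few units and may be infinite. Formula \eqref{eq:classical} then calls for an enormous experiment or gives no answer. Whether that cost is unavoidable depends on what is known about the treatment effects. If nothing is known, no sequential procedure can guarantee a fixed-width interval \citep{bahadur,singh}. If the effect is the same for every unit, the relevant quantity is the inverse Fisher information, which can be far smaller than the variance \citep{stein56,beran,athey}. Most experiments lie between these cases: the effects differ across units, but by much less than the outcomes do.

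In this paper we determine the cost of precision in the intermediate case. The experimenter supplies a bound $M$ on a central $L^q$ norm of the unit-level effects, with $1<q\le2$. The units are independent and identically distributed, and the control distribution $F$ is arbitrary. There are three main results.

First, one design has the stated error probabilities in finite samples throughout this model. When $d\to0$ and $M/d\to\kappa<\infty$, its sample size is asymptotically at most \eqref{eq:classical} with $\sigma^2$ replaced by an \emph{effective variance} $\sigma_\kappa^2(F)$. This number is always finite and never exceeds $\sigma^2$ (Theorem \ref{thm:upper}).

Second, apart from at most one value of $\kappa$ for each $F$, no valid design can keep its sample size below a smaller constant with probability tending to one. This holds at constant-effect distributions and allows adaptive assignment. For the expected sample size, we prove a lower bound that matches up to a factor depending only on the error probabilities (Theorem \ref{thm:lower}).

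Third, both bounds remain true for fixed $M$ when $F$ has a dominant right tail with a power-law density of index $a<q$ (Theorem \ref{thm:tails}). For example, with $q=2$ and $a=1.2$, the optimal sample size is of order $d^{-10/3}$. A fixed-sample difference in means needs order $d^{-6}$.

Recent work on heavy tails has concentrated on inference for a given estimator. \citet{chen} study the studentized difference in means when a few units dominate. \citet{blanchet} calibrate fixed-width stopping rules by subsampling, with asymptotic guarantees that require a functional limit law. Our guarantee needs no limit law, and our lower bounds cover all estimators, but we do need $M$. Asymptotic rank-based sequential intervals go back at least to \citet{sen}. The closest work on efficiency is \citet{athey}, who treat thick-tailed experiments under parametric models for the quantile effects. The constant-effect model is our case $M=0$.

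Several ingredients are borrowed. The pairing of bias-aware intervals with hardest one-dimensional subproblems is due to \citet{donoho}, and \citet{ak} develop it for locally misspecified moment conditions. Derivative norms measure sensitivity to transport perturbations in \citet{bartl}. Choosing the main sample size from a pilot follows \citet{stein45}, and certifying it by the Berry--Esseen theorem follows \citet{hickernell}. What is new, to our knowledge, is the functional $\sigma_\kappa^2(F)$ and the proof that it gives the sharp sample size for arbitrary $F$, attained by a design that does not know $F$ and is valid in finite samples.

Section 2 gives the model. Section 3 studies the effective variance, constructs the design and proves the lower bound. Section 4 treats fixed heterogeneity with power-law tails, and Section 5 discusses limitations.

\section{Setup}

The potential outcomes $(Y_i(0),Y_i(1))$, $i=1,2,\ldots$, are independent draws from a distribution $P$ on $\mathbb R^2$. Unit $i$ receives $W_i\in\{0,1\}$ and reveals $Y_i(W_i)$. Let $F_w$ and $Q_w$ be the distribution function and left-continuous quantile function of $Y(w)$. We write $F=F_0$, $Q=Q_0$ and $\Delta=Y(1)-Y(0)$. Throughout, $q\in(1,2]$ is fixed and $q'=q/(q-1)$.

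\begin{definition}
For $M\ge0$, the model $\cP(M)$ consists of all $P$ under which $\Delta$ is integrable and
\[
\|\Delta-\tau\|_q\le M,\qquad\text{where }\tau:=\E(\Delta).
\]
\end{definition}

For $q=2$, this bounds the standard deviation of the effects. Smaller values of $q$ accommodate proportional effects on outcomes with infinite variance. The outcomes themselves need not have a mean or a density.

We have $\Delta=\int(1\{Y(0)\le y\}-1\{Y(1)\le y\})\,dy$, and the area between two distribution functions is also the area between their quantile functions. Fubini's theorem, applied to $\Delta$ and to $\Delta-\tau$, therefore gives
\begin{equation}
\int_0^1(Q_1-Q_0)=\tau,\qquad \int_0^1|Q_1-Q_0-\tau|\le\E|\Delta-\tau|\le M. \label{eq:area}
\end{equation}
Both $\tau$ and the law of the data depend only on the marginals. It is thus enough that some coupling of the marginals satisfies the bound.

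\begin{definition}
A \emph{design} assigns units one at a time, using past data and external randomization. It stops after an almost surely finite number $N$ of units and reports an interval $(L,L+2d)$. For fixed $\alpha,\beta\in(0,1/2)$, it is \emph{valid} if
\begin{equation}
\Pr(\tau\le L)\le\alpha\quad\text{and}\quad\Pr(\tau\ge L+2d)\le\beta\qquad\text{for every }P\in\cP(M). \label{eq:valid}
\end{equation}
\end{definition}

An equal-tailed 95\% interval has $\alpha=\beta=.025$. We let $z_\gamma$ be the upper $\gamma$-quantile of the standard normal distribution and put $\zeta:=z_\alpha+z_\beta$. In this notation, \eqref{eq:classical} is $\zeta^2\sigma^2/d^2$.

\section{Fixed-width designs under bounded heterogeneity}

\subsection{The effective variance}

We will compare means of a transformed outcome $h(Y)$. A small effect changes the mean of $h(Y)$ by about $\E(h'(Y(0))\Delta)$. If $h'$ has mean one, this differs from $\tau$ by the covariance of $h'(Y(0))$ and $\Delta$. A good transformation therefore has both a small variance and a nearly constant derivative.

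Let $\cH$ be the set of continuously differentiable functions whose derivative has compact support. For $Y\sim G$, write $\E_Gh=\E h(Y)$, $\sd_G(h)=\sd(h(Y))$ and
\[
\omega_G(h):=\min_{b\in\mathbb R}\|h'(Y)-b\|_{q'}.
\]
For $q=2$ this is the standard deviation of $h'(Y)$.

\begin{definition}
For $\kappa\ge0$, let $\sigma_\kappa=\sigma_\kappa(F)$ be the largest number such that
\begin{equation}
\sigma_\kappa\,\{\E_Fh'-\kappa\,\omega_F(h)\}\le\sd_F(h)\qquad\text{for all }h\in\cH. \label{eq:def}
\end{equation}
We call $\sigma_\kappa^2$ the \emph{effective variance}. A value $\kappa>0$ is \emph{exceptional} if $\sigma_\kappa>0$ but $\sigma_k=0$ for all $k<\kappa$.
\end{definition}

Each $F$ has at most one exceptional value. We will often use the smooth cap $w_c\in\cH$. It has $w_c(0)=0$, and its derivative is one on $[-c,c]$, zero outside $[-2c,2c]$ and linear in between.

Let $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise. If $F$ has variance $\sigma^2\in(0,\infty)$, a \emph{Stein kernel} is a function $T\in L^1(F)$ with $\E_F(Th')=\operatorname{Cov}(Y,h(Y))$ for all $h\in\cH$. The \emph{Stein discrepancy} is $S_q(F):=\|T(Y)/\sigma^2-1\|_q$, or infinity if there is no kernel \citep[see][]{ledoux}.

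\begin{lemma}\label{lem:sigma}
Let $F$ be any distribution on $\mathbb R$.
\begin{enumerate}
\item[(a)] $\sigma_\kappa$ is finite, nondecreasing in $\kappa$ and at most the standard deviation of $F$. It is continuous at $\kappa$ if $\sigma_k>0$ for some $k<\kappa$.
\item[(b)] $\sigma_0^2=1/I(F)$. In particular, no value is exceptional if $I(F)<\infty$.
\item[(c)] If $\sigma_\kappa>0$, there are $t\in L^q(F)$ and $s\in L^2(F)$ with $\E_Ft=1$, $\|t-1\|_q\le\kappa$, $\E_Fs=0$, $\|s\|_2\le1/\sigma_\kappa$ and
\begin{equation}
\E_F(th')=\E_F(sh)\qquad\text{for all }h\in\cH. \label{eq:dual}
\end{equation}
\item[(d)] If $0<\sigma^2<\infty$, then $\sigma_\kappa=\sigma$ if and only if $\kappa\ge S_q(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Monotonicity is clear. As $c\to\infty$, $\E_Fw_c'\to1$ and $\omega_F(w_c)\to0$. Since $w_c$ is bounded and 1-Lipschitz, \eqref{eq:def} gives finiteness and the bound by the standard deviation. If $\sigma_k>0$, then on $[k,\infty)$ the function $\kappa\mapsto1/\sigma_\kappa$ is a finite supremum of affine functions. It is therefore convex, and continuous on $(k,\infty)$.

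(b) By \citet[Section 4.4]{huber}, $I(F)$ is the supremum of $(\E_Fh')^2/\E_Fh^2$ over compactly supported $h\in\cH$. Hence $\sigma_0^2\le1/I(F)$. If $I(F)<\infty$, then $\E_Fh'=-\int hf'\le\sd_F(h)\sqrt{I(F)}$ for all $h\in\cH$, which gives the reverse inequality.

(c) On $L^{q'}(F)\times L^2(F)$, consider the seminorm
\[
(u,v)\mapsto\kappa\min_b\|u-b\|_{q'}+\sd_F(v)/\sigma_\kappa .
\]
By \eqref{eq:def}, it dominates the functional $(u,v)\mapsto\E_Fu$ on the subspace $\{(h',h):h\in\cH\}$. The Hahn--Banach theorem gives a dominated extension, which has the form $\E_F(\ell u)+\E_F(sv)$. Domination forces $\E_F\ell=\E_Fs=0$, $\|\ell\|_q\le\kappa$ and $\|s\|_2\le1/\sigma_\kappa$. Take $t=1-\ell$.

(d) Suppose $S_q(F)\le\kappa$. Taking $h=w_c$ and $c\to\infty$ shows that $\E_FT=\sigma^2$. By H\"older's and the Cauchy--Schwarz inequalities,
\[
\E_Fh'-\kappa\omega_F(h)\le\E_F(Th')/\sigma^2\le\sd_F(h)/\sigma,
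\]
so $\sigma_\kappa=\sigma$. Conversely, suppose $\sigma_\kappa=\sigma$. Taking $h=w_c$ in \eqref{eq:dual} and letting $c\to\infty$ gives $\E(s(Y)Y)=1$. As $\|s\|_2\le1/\sigma$, equality holds in the Cauchy--Schwarz inequality, so $s(Y)=(Y-\E Y)/\sigma^2$. Then $\sigma^2t$ is a Stein kernel, and $S_q(F)\le\kappa$.
\end{proof}

\subsection{A design that is valid in finite samples}

Units enter in pairs, with one unit of each pair treated. A sequential pilot produces a conservative forecast of the required sample size. It ends once the forecast exceeds the size of the pilot by at most a logarithmic factor.

Let $\cH_0$ be the countable set of nonzero piecewise quadratic functions in $\cH$ with finitely many rational knots and rational coefficients. Every $h\in\cH$ can be approximated uniformly, together with its derivative, by members of $\cH_0$. Put
\[
K(h):=\sup_{x\ne y}\frac{|h'(x)-h'(y)|}{|x-y|^{q-1}},\qquad
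\eta:=\frac{\min(\alpha,\beta)}{3+\log_+(1/d)},\qquad
\epsilon_j^2:=\frac{\log(4\cdot8^j/\eta)}{2^j}.
\]
In round $j=1,2,\ldots$, the pilot is enlarged to $2^j$ pairs and the following steps are taken.

\begin{enumerate}
\item Let $\hat F_w$ be the empirical distribution in arm $w$. The band $\cB_w$ consists of all distributions $G$ with $|G(H)^{1/2}-\hat F_w(H)^{1/2}|\le\epsilon_j$ for every half-line $H$.

\item Let $\mu(G)=2\int_{1/4}^{3/4}G^{-1}$ be the interquartile mean. Let $[\tilde\tau-r,\tilde\tau+r]$ be the smallest closed interval that contains $\mu(G_1)-\mu(G_0)\pm M$ for all $G_w\in\cB_w$. If this set of values is unbounded, go to the next round.

\item For $h\in\cH_0$, $n\ge1$ and $\gamma\in\{\alpha,\beta\}$, define
\begin{align*}
b(h)&:=\sup_{G\in\cB_0}\{r\,|\E_Gh'-1|+M\omega_G(h)\}+K(h)(M+r)^q,\\
v(h)&:=\sup_{G\in\cB_0}\sd_G^2(h)+\sup_{G\in\cB_1}\sd_G^2\big(h(\cdot-\tilde\tau)\big),\\
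x_\gamma(h,n)&:=b(h)+z_{\gamma-2\eta}\sqrt{v(h)/n}+4\|h\|_\infty/(n\eta^2).
\end{align*}
The forecast $\hat n_j$ is the least $n$ for which some $h\in\cH_0$ satisfies $x_\alpha(h,n)+x_\beta(h,n)\le2d$. It is infinite if there is no such $n$.

\item If $\hat n_j>j2^j$, go to the next round. Otherwise, take the first such $h$ in a fixed enumeration and enroll $n=\hat n_j$ new pairs. With $Y_i^T$ and $Y_i^C$ their treated and control outcomes, report
\[
L=\tilde\tau+\bar D-x_\alpha(h,n),\qquad D_i:=h(Y_i^T-\tilde\tau)-h(Y_i^C).
\]
\end{enumerate}

We call this the \emph{transformed design}. Its only inputs are $d,M,q,\alpha$ and $\beta$.

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(i)] For all $d>0$ and $M\ge0$, the transformed design is valid, and $\E(N)<\infty$ under every $P\in\cP(M)$.
\item[(ii)] Let $F$ be any distribution, let $d\to0$ with $M/d\to\kappa\in[0,\infty)$, and let $P_d\in\cP(M)$ have control distribution $F$. For every $C>\zeta^2\sigma_\kappa^2(F)$,
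\[
\Pr(d^2N\le C)\to1\qquad\text{and}\qquad\limsup d^2\,\E(N)\le C.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the bands.} Let $E_j$ be the event that $F_0\in\cB_0$ and $F_1\in\cB_1$ in round $j$, and let $m=2^j$. We use the argument behind the bands of \citet{berk}. The binary Kullback--Leibler divergence dominates the squared Hellinger distance. Hence $F_w\notin\cB_w$ implies $\operatorname{kl}(\hat F_w(y),F_w(y))>\epsilon_j^2$ for some $y$.

Write the outcomes as $Q_w(U_i)$ with $U_i$ uniform, and let $l_k<k/m$ solve $\operatorname{kl}(k/m,l_k)=\epsilon_j^2$. A violation with $\hat F_w(y)=k/m>F_w(y)$ requires at least $k$ of the $U_i$ to lie below $l_k$. By Chernoff's bound, this has probability at most $e^{-m\epsilon_j^2}$. Summing over $k$, the two directions and the two arms gives
\begin{equation}
\Pr(E_j^c)\le4me^{-m\epsilon_j^2}=\eta4^{-j}. \label{eq:band}
\end{equation}

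By \eqref{eq:area}, $\mu(F_1)-\mu(F_0)-\tau=\int_0^1(2\cdot1_{[1/4,3/4]}-1)(Q_1-Q_0-\tau)$, which is at most $M$ in absolute value. So $|\tilde\tau-\tau|\le r$ on $E_j$.

On $E_j$, every $G\in\cB_w$ also satisfies $\|G-F_w\|_\infty\le4\epsilon_j$. Thus the expectations under $G$ and $F_w$ of a function of bounded variation differ by $O(\epsilon_j)$. If $\epsilon_j\le1/32$, we also get $|\mu(G)-\mu(F_w)|\le16\epsilon_j\{Q_w(7/8)-Q_w(1/8)\}$. Consequently
\begin{equation}
r\le M+O(\epsilon_j)\qquad\text{on }E_j. \label{eq:r}
\end{equation}
The constant depends only on $F$ and an upper bound for $M$, because these make the laws of $Y(1)-\tau$ tight.

\emph{Step 2: validity.} Condition on a pilot that ends in round $j$, and suppose that $E_j$ holds. The $D_i$ are then independent and identically distributed, with variance $\varsigma^2\le v(h)$. We have $|h(y+x)-h(y)-xh'(y)|\le K(h)|x|^q$. For any constant $b_0$, the mean $\E(D_i)$ is therefore within $K(h)(M+r)^q$ of
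\[
(\tau-\tilde\tau)\,\E_Fh'+\E\{(h'(Y(0))-b_0)(\Delta-\tau)\}.
\]
H\"older's inequality gives $|\tilde\tau+\E(D_i)-\tau|\le b(h)$. Put $R=4\|h\|_\infty$, so that $|D_i-\E D_i|\le R$. The event $\tau\le L$ implies
\[
\bar D-\E(\bar D)\ge z_{\alpha-2\eta}\,\varsigma/\sqrt n+R/(n\eta^2).
\]
If $\varsigma\sqrt n\ge R/\eta$, the Berry--Esseen theorem bounds the probability of this by $\alpha-2\eta+R/(\varsigma\sqrt n)\le\alpha-\eta$. Otherwise, Chebyshev's inequality bounds it by $\eta^2\le\alpha-\eta$. Since $L+2d\ge\tilde\tau+\bar D+x_\beta(h,n)$, the other error has conditional probability at most $\beta-\eta$ in the same way. By \eqref{eq:band}, all the $E_j$ hold except with probability $\eta/3$. This proves \eqref{eq:valid}, once we know that the design stops.

\emph{Step 3: a bound on the sample size.} Let $n^*\ge2$, and let $j^*$ be the least $j$ with $j2^j\ge n^*$. Suppose that
\begin{equation}
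\hat n_j\le n^*\quad\text{on }E_j,\qquad\text{for every }j\ge j^*. \label{eq:forecast}
\end{equation}
A pilot that ends before round $j^*$ has a forecast below $n^*$. Hence $N\le2n^*+2^{j^*+1}$ on $E_{j^*}$. In all cases, ending in round $j$ gives $N\le(j+1)2^{j+1}$, and passing a round $j\ge j^*$ requires $E_j^c$. By \eqref{eq:band},
\begin{equation}
\E(N)\le2n^*+2^{j^*+1}+2\sum_{j\ge1}(j+2)2^{j+2}4^{-j}. \label{eq:EN}
\end{equation}
As $n^*\to\infty$, $2^{j^*}$ is of order $n^*/\log n^*$, so both bounds are $2n^*(1+o(1))$. If $n^*$ is of the order of a positive power of $1/d$, then also
\begin{equation}
\sup_{j\ge j^*}\epsilon_j^2=O(\log^2(1/d)/n^*). \label{eq:eps}
\end{equation}

To finish (i), fix $P$ and note that $K(w_c)\le c^{1-q}$. For a large integer $c$,
\[
M|\E_Fw_c'-1|+M\omega_F(w_c)+c^{1-q}(2M)^q<d/2.
\]
By Step 1, $b(w_c)<d/2$ on $E_j$ for all large $j$, and $v(w_c)\le2\|w_c\|_\infty^2$. So \eqref{eq:forecast} holds for some finite $n^*$, and $\E(N)<\infty$ by \eqref{eq:EN}.

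\emph{Step 4: proof of (ii).} Take $n^*=\lfloor C'/(2d^2)\rfloor$, where $\zeta^2\sigma_\kappa^2<C'<C$. By \eqref{eq:def} and approximation, there is a real multiple $h$ of a member of $\cH_0$ with
\[
\E_Fh'=1,\qquad \kappa\,\omega_F(h)+\zeta\sd_F(h)/\sqrt{C'}<1.
\]
Choose $h_d=\lambda_dh\in\cH_0$ with $|\lambda_d-1|\le d$. The following estimates hold on $E_j$, uniformly in $j\ge j^*$.

By \eqref{eq:r} and \eqref{eq:eps}, the quantities $\epsilon_j$, $r$ and $\sup_{\cB_0}|\E_Gh_d'-1|$ are all $O(d\log(1/d))$. Since $q>1$, it follows that $b(h_d)\le d\{\kappa\omega_F(h)+o(1)\}$. Moreover, $h$ is bounded and
\[
\E|h(Y(1)-\tilde\tau)-h(Y(0))|\le\|h'\|_\infty(M+r)\to0,
\]
so $v(h_d)\to2\sd_F^2(h)$. Finally, $1/(n^*\eta^2)=o(d)$. Therefore
\[
x_\alpha(h_d,n^*)+x_\beta(h_d,n^*)\le2d\{\kappa\omega_F(h)+\zeta\sd_F(h)/\sqrt{C'}+o(1)\}<2d
\]
for small $d$. This is \eqref{eq:forecast}, and Step 3 gives both claims.
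\end{proof}

\subsection{Optimality of the sample size}

We now show that the effective variance cannot be replaced by anything smaller. Put $\zeta_0:=2\sqrt{1-2\log(\alpha+\beta)}-2$.

\begin{theorem}\label{thm:lower}
Let $F$ be any distribution, and let $d\to0$ with $M/d\to\kappa\in[0,\infty)$, where $\kappa$ is not exceptional. Take any valid designs, and evaluate them at a distribution with control distribution $F$ and a constant effect.
\begin{enumerate}
\item[(i)] If $\Pr(d^2N\le C)\to1$, then $C\ge\zeta^2\sigma_\kappa^2(F)$.
\item[(ii)] $\liminf d^2\,\E(N)\ge\zeta_0^2\sigma_\kappa^2(F)$.
\end{enumerate}
\end{theorem}

Part (i) matches Theorem \ref{thm:upper} exactly. It covers every valid design for which $d^2N$ converges to a constant, which is the property that makes the length of a precision-based experiment predictable. In part (ii), the ratio $\zeta_0^2/\zeta^2$ exceeds $.70$ for $\alpha=\beta=.025$ and tends to one as $\alpha=\beta\to0$.

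We first reduce the theorem to finding two opposite effects that are hard to tell apart. The reduction combines Le Cam's likelihood expansion \citep[see][for adaptive assignment]{armstrong} with the argument of \citet{hoeffding}.

\begin{lemma}\label{lem:two}
For each $d$, let $V\sim G$ and $V_\pm\sim G_\pm$, and let $\Gamma$ be a function with $\Gamma(V)\sim F$. Suppose that $(Y(0),Y(1))=(\Gamma(V_-),\Gamma(V_+))$ has a distribution in $\cP(M)$ with $\tau\ge d$. Suppose there are functions $\psi$ with $\E_G\psi=0$ and $0<\iota:=\E_G\psi^2\to0$ such that, for every $\varepsilon>0$,
\begin{equation}
\int\Big(\sqrt{dG_\pm}-(1\pm\psi/2)\sqrt{dG}\Big)^2=o(\iota),\qquad \E_G(\psi^2;|\psi|>\varepsilon)=o(\iota). \label{eq:qmd}
\end{equation}
Evaluate valid designs at $Y(0)=Y(1)\sim F$. Then $\Pr(\iota N\le C)\to1$ implies $C\ge\zeta^2/4$, and $\liminf\iota\,\E(N)\ge\zeta_0^2/4$.
\end{lemma}

\begin{proof}
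Let $P_+$ be the distribution in the statement, and let $P_-$ be the same with the arms exchanged. For $A=\{L\ge-d\}$, validity gives $P_-(A)\le\alpha$ and $P_+(A^c)\le\beta$.

Record for each unit the variable $V_k$ behind its observed outcome. Under the no-effect distribution, the $V_k$ are independent draws from $G$, and
\[
S_n:=\sum_{k\le n}(2W_k-1)\psi(V_k)
\]
is a martingale with conditional variance $n\iota$. Let $\Lambda_n^\pm$ be the density of the absolutely continuous part of $P_\pm$ for the first $n$ units. Write the one-unit densities as $(1\pm\psi/2+\rho_\pm)^2$. By \eqref{eq:qmd}, $\E_G\rho_\pm^2=o(\iota)$ and the singular parts have mass $o(\iota)$. Expanding the square gives $\E_G\rho_\pm=-\iota/8+o(\iota)$.

Fix $C>0$. The following statements hold uniformly in $n\le C/\iota$, up to $o_P(1)$. The $\rho$-terms sum to $-n\iota/8$ by Doob's inequality, and their squares sum to zero. By the second condition in \eqref{eq:qmd}, the $\psi(V_k)^2$ sum to $n\iota$ and their maximum is zero. Expanding the logarithm gives
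\begin{equation}
\max_{n\le C/\iota}\big|\log\Lambda_n^\pm\mp S_n+n\iota/2\big|=o_P(1). \label{eq:lan}
\end{equation}

Suppose $\Pr(\iota N\le C)\to1$. Continue sampling after the design stops, up to $n=\lfloor C/\iota\rfloor$ units. By the martingale central limit theorem, $(S_n,1_A)$ converges in distribution along a subsequence to some $(S,\chi)$ with $S\sim\mathcal N(0,C)$. Apply Fatou's lemma to $\Lambda_n^-$ on $A\cap\{N\le n\}$ and to $\Lambda_n^+$ on $A^c\cap\{N\le n\}$. This gives
\[
\E(e^{-S-C/2}\chi)\le\alpha,\qquad \E(e^{S-C/2}(1-\chi))\le\beta.
\]
So there is a test of $\mathcal N(-C,C)$ against $\mathcal N(C,C)$ with errors at most $\alpha$ and $\beta$. The Neyman--Pearson lemma gives $2\sqrt C\ge\zeta$.

For the second claim, pass to a subsequence on which $\iota\E(N)\to x^2<\infty$. Then $\iota N$ is tight, so the expansion \eqref{eq:lan} holds at $N$. Also, $\E(S_N^2)=\iota\E(N)$. By Jensen's inequality,
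\[
\alpha+\beta\ge\E\min(1,\Lambda_N^+,\Lambda_N^-)=\E\big(e^{-|S_N|-\iota N/2}\big)+o(1)\ge e^{-x-x^2/2}+o(1).
\]
Solving for $x$ gives $x\ge\zeta_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $\sigma_\kappa>0$. By shifting the treated outcomes, we may also assume that the constant effect is zero.

If $\kappa=0$, then $I(F)<\infty$ and the location family of $F$ is differentiable in quadratic mean \citep[Section 12.2]{lehmann}. Apply Lemma \ref{lem:two} with $G=F$, $\Gamma$ the identity, $V_\pm=V\pm d/2$ and $\psi=-(d/2)f'/f$. Here $\iota=d^2/(4\sigma_0^2)$, which gives the result.

Now let $\kappa>0$ and fix $\lambda>1$. Since $\kappa$ is not exceptional, Lemma \ref{lem:sigma}(a) gives $k<\kappa$ with $1/\sigma_k<\lambda/\sigma_\kappa$. Take $t$ and $s$ from Lemma \ref{lem:sigma}(c) for $k$. Because $F$ may have atoms, gaps and singular parts, we will perturb ranks instead of outcomes.

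Put $J_0(u)=\int_u^1s(Q(v))\,dv$. Then $J_0(0)=J_0(1)=0$ and $\|J_0'\|_2\le1/\sigma_k$. Fubini's theorem gives $\E_F(sh)=\int h'(y)J_0(F(y))\,dy$. Since $h'$ is an arbitrary continuous function with compact support, \eqref{eq:dual} says that
\[
J_0(F(y))\,dy=t(y)\,F(dy).
\]
In particular, $t$ vanishes at the atoms of $F$. Map both measures to $(0,1)$ by $y\mapsto F(y)$. Lebesgue measure becomes $dQ$, and $F(Q(u))=u$ unless $Q(u)$ is an atom. Hence
\[
J_0(u)\,dQ(u)=t(Q(u))\,du.
\]
On the open set $O=\{J_0\ne0\}$, the function $Q$ is therefore locally absolutely continuous, with $Q'$ locally in $L^q$ and $J_0Q'=t\circ Q$. Outside $O$, $t\circ Q=0$ almost everywhere.

Replace $J_0$ by $\operatorname{sign}(J_0)(|J_0|-\varepsilon)_+$, which has compact support in $O$, and then mollify. Neither step increases the $L^2$ norm of the derivative. The first changes $J_0Q'$ arbitrarily little in $L^q$, by dominated convergence. So does the second, by uniform convergence on a compact subset of $O$. After normalizing, we obtain a smooth $J$ with compact support in $O$ and
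\begin{equation}
\int_0^1JQ'=1,\qquad\|JQ'-1\|_q<\kappa,\qquad\|J'\|_2\le\lambda/\sigma_\kappa. \label{eq:J}
\end{equation}

Choose $\lambda_1\in(1,\lambda)$ with $\lambda_1\|JQ'-1\|_q<\kappa$. Let $V$ be uniform on $(0,1)$, and set
\begin{equation}
\Gamma=Q,\qquad V_\pm=V\pm\theta J(V),\qquad\psi=-\theta J',\qquad\theta=\lambda_1d/2. \label{eq:alt}
\end{equation}
The effect is
\[
\Delta=\theta J(V)\int_{-1}^1Q'(V+x\theta J(V))\,dx.
\]
It satisfies $\Delta/(2\theta)\to(JQ')(V)$ in $L^q$. This is clear if $Q'$ is continuous. The general case follows by approximation in $L^q$, since the maps $u\mapsto u+x\theta J(u)$ have derivatives tending uniformly to one. For small $d$ we therefore have $\tau\ge d$ and $\|\Delta-\tau\|_q\le M$.

The density of $V_\pm$ is one outside the support of $J$. On the support it is
\begin{equation}
1\pm\psi+O\big(\theta^2\|J'\|_\infty^2+\theta^2\|J\|_\infty\|J''\|_\infty\big). \label{eq:density}
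\end{equation}
So \eqref{eq:qmd} holds, with $\iota\le\lambda^4d^2/(4\sigma_\kappa^2)$. Apply Lemma \ref{lem:two} and let $\lambda\downarrow1$.
\end{proof}

The two theorems tell us when the variance is the right basis for the sample size.

\begin{corollary}\label{cor:stein}
Let $F$ have variance $\sigma^2\in(0,\infty)$, let the true effect be constant, and let $d\to0$ with $M/d\to\kappa<\infty$. If $\kappa<S_q(F)$, the transformed design asymptotically saves a positive share of the classical sample size $\zeta^2\sigma^2/d^2$. If $\kappa\ge S_q(F)$ and $\kappa$ is not exceptional, no valid design saves a fixed positive share with probability tending to one.
\end{corollary}

\begin{proof}
Combine Lemma \ref{lem:sigma}(d) with Theorems \ref{thm:upper} and \ref{thm:lower}.
\end{proof}

\begin{remark}
The three outcome families simulated by \citet{ns} behave differently. Take $q=2$. For normal outcomes, $S_2=0$, so the variance is always the right quantity. For gamma outcomes with shape $k$ and unit scale, $T(y)=y$ and the threshold is $\kappa=k^{-1/2}$. For standard lognormal outcomes, $\sigma^2=e(e-1)$ and $I(F)=2e^2$. At $\kappa=0$, the classical design then uses $2e^3(e-1)\approx69$ times as many units as are needed.
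\end{remark}

\subsubsection{Consequences for fixed-power designs}

\begin{corollary}
Consider testing $\tau\le\tau_0$ against $\tau\ge\tau_0+2d$. The test that runs the transformed design and rejects when $L\ge\tau_0$ has size at most $\alpha$ and power at least $1-\beta$ throughout $\cP(M)$, in finite samples. Under the assumptions of Theorem \ref{thm:lower}, every sequential test with these guarantees obeys both lower bounds at the constant effect $\tau_0+d$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:valid}. For the second, shift the treated outcomes so that $\tau_0=-d$. The proof of Lemma \ref{lem:two} uses the design only through the event $A$, which we now take to be rejection.
\end{proof}

\section{Fixed heterogeneity and power-law tails}

So far, $M$ has been of the same order as $d$, as is natural when the effects are small. We now hold $M>0$ fixed, so that $\kappa=M/d\to\infty$. Assume that $F$ has a density $f$ on some right half-line and that, as $y\to\infty$,
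\begin{equation}
f(y)\sim aBy^{-a-1},\qquad F(-y)=o(y^{-a}),\qquad B>0,\quad0<a<q. \label{eq:tail}
\end{equation}
The variance is infinite, and so is the mean if $a\le1$.

Let $\nu(dx)=ax^{-a-1}dx$ on $(0,\infty)$. Let $\mathcal G$ be the set of odd functions in $\cH$ that are linear near zero. Define $A_{a,q}$ as the largest number such that
\begin{equation}
A_{a,q}\,\{g'(0)-\|g'-g'(0)\|_{L^{q'}(\nu)}\}\le\|g\|_{L^2(\nu)}\qquad\text{for all }g\in\mathcal G. \label{eq:A}
\end{equation}

\begin{theorem}\label{thm:tails}
Assume \eqref{eq:tail}. Then $0<A_{a,q}<\infty$ and
\begin{equation}
\sigma_\kappa^2(F)\sim A_{a,q}^2\,B^{2/a}\,\kappa^{q'(2/a-1)}\qquad\text{as }\kappa\to\infty. \label{eq:growth}
\end{equation}
Fix $M>0$, let $d\to0$ and put $N_d:=\zeta^2\sigma^2_{M/d}(F)/d^2$.
\begin{enumerate}
\item[(i)] Under every $P\in\cP(M)$ with control distribution $F$, the transformed design satisfies $\limsup\E(N)/N_d\le1$, and $\Pr(N\le CN_d)\to1$ for every $C>1$.
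\item[(ii)] Under a constant effect, any valid designs satisfy $\liminf\E(N)/N_d\ge\zeta_0^2/\zeta^2$, and $\Pr(N\le CN_d)\to1$ is impossible for $C<1$.
\end{enumerate}
In particular, $N_d$ is of order $d^{-4/a}$ when $q=2$.
\end{theorem}

\begin{proof}
Write $A=A_{a,q}$, $\kappa=M/d$ and $\delta=\kappa^{-q'}$. Let $c$ be the integer nearest to $(B/\delta)^{1/a}$. The right side of \eqref{eq:growth} is asymptotic to $A^2c^2\delta$. Because $a<q$,
\begin{equation}
\rho:=\frac d{c\delta}\asymp d^{\,q'(1/a-1/q)}\to0. \label{eq:rho}
\end{equation}

\emph{Step 1: the limiting problem.} Taking $g=w_R$ with $R$ large shows that $A<\infty$. The substitution $v=x^{-a}$ turns $\nu$ into Lebesgue measure and $dx$ into $k(v)\,dv$, where $k(v)=v^{-1-1/a}/a$. Consider smooth functions $\phi$ with compact support in $(0,\infty)$ and $\int\phi k=1$. The dilation $\phi\mapsto R^{1/a}\phi(\cdot/R)$ preserves this integral. It multiplies $\|\phi k\|_q$ by $R^{-1/q'}$ and $\|\phi'\|_2$ by $R^{1/a-1/2}$. So some such $\phi$ has $\|\phi k\|_q\le1$. For this $\phi$, integration by parts and H\"older's inequality give
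\[
g'(0)\le\|g'-g'(0)\|_{L^{q'}(\nu)}+\|\phi'\|_2\|g\|_{L^2(\nu)}.
\]
Hence $A>0$.

As in Lemma \ref{lem:sigma}(c), the Hahn--Banach theorem applied to \eqref{eq:A} gives $t$ and $s$ with $\|t\|_{L^q(\nu)}\le1$, $\|s\|_{L^2(\nu)}\le1/A$ and
\[
g'(0)=\int t\,(g'(0)-g')\,d\nu+\int sg\,d\nu,\qquad g\in\mathcal G.
\]
Put $\ell(x)=\int_x^\infty s\,d\nu$. We have $\int_x^\infty|s|\,d\nu\le x^{-a/2}/A$, which is integrable at zero. By Fubini's theorem, the last integral in the display equals $\int\ell g'\,dx$. Functions $g$ with $g'(0)=0$ show that $\ell\,dx=t\,d\nu$. So $\ell$ is also integrable at infinity, and $g=w_1$ gives $\int\ell\,dx=1$.

The function $\phi(v)=\ell(v^{-1/a})$ thus has $\phi(0)=0$, $\int\phi k=1$, $\|\phi k\|_q\le1$ and $\|\phi'\|_2\le1/A$. Multiply it by a smooth cutoff that equals one on $[1/R,R]$, vanishes outside $[1/(2R),2R]$ and has derivative $O(1/v)$. Hardy's inequality gives $\phi/v\in L^2$, so all three quantities converge as $R\to\infty$. Now mollify, normalize and dilate slightly. For any $\lambda>1$, we get a smooth $\phi$ with compact support in $(0,\infty)$ and
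\begin{equation}
\int\phi k=1,\qquad\|\phi k\|_q<1,\qquad\|\phi'\|_2\le\lambda/A. \label{eq:phi}
\end{equation}

\emph{Step 2: upper bounds.} Fix $\lambda>1$. By \eqref{eq:A} and approximation, there is $g\in\mathcal G\cap\cH_0$ with $g'(0)=1$ and
\[
\|g'-1\|_{L^{q'}(\nu)}+\|g\|_{L^2(\nu)}/(\lambda A)<1.
\]
Take $h(y)=cg(y/c)$ and $n^*=\lceil\lambda^2\zeta^2A^2c^2\delta/(2d^2)\rceil$. Since $n^*\delta\asymp\rho^{-2}$, equations \eqref{eq:eps} and \eqref{eq:rho} give $\epsilon_j^2=o(\delta)$, uniformly in $j\ge j^*$.

Work on $E_j$, where $r=O(1)$. By Markov's inequality, $\Pr(|\Delta-\tilde\tau|>y)=O(y^{-q})$. So $Y(1)-\tilde\tau$ has the same tail probabilities as $Y(0)$, up to $o(y^{-a})$. Let $G$ be a member of $\cB_0$, or a member of $\cB_1$ shifted by $-\tilde\tau$. The square roots of its tail probabilities are within $2\epsilon_j$ of the true ones. Uniformly in $G$, for each $x>0$,
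\[
\{1-G(cx)\}/\delta\to x^{-a},\qquad G(-cx)/\delta\to0.
\]
Both ratios are $O(1+x^{-a})$, uniformly in $x$. Integration by parts and dominated convergence, which applies because $a<2$, give
\[
\frac{\E_G|h'-1|^{q'}}\delta\to\|g'-1\|^{q'}_{L^{q'}(\nu)},\qquad
\frac{\E_Gh^2}{c^2\delta}\to\|g\|^2_{L^2(\nu)},\qquad
\E_Gh'-1=O(\delta).
\]
Taking $G=F$ in \eqref{eq:def} shows that $\limsup\sigma_\kappa/(c\sqrt\delta)\le\lambda A$.

Furthermore, $M\delta^{1/q'}=d$ and $\delta=o(d)$. We also have $K(h)=O(c^{1-q})=O(d^{q/a})=o(d)$ and $\|h\|_\infty/(n^*\eta^2)=O(d\rho/\eta^2)=o(d)$. Hence
\[
x_\alpha(h,n^*)+x_\beta(h,n^*)\le2d\big\{\|g'-1\|_{L^{q'}(\nu)}+\|g\|_{L^2(\nu)}/(\lambda A)+o(1)\big\}<2d.
\]
So \eqref{eq:forecast} holds. Since $\lambda>1$ is arbitrary, (i) follows once \eqref{eq:growth} is established.

\emph{Step 3: lower bounds.} Take $\phi$ from \eqref{eq:phi} and put $J(u)=\phi((1-u)/\delta)/c$. By \eqref{eq:tail}, $Q'(1-\delta v)\sim(c/\delta)k(v)$, uniformly for almost all $v$ in compact subsets of $(0,\infty)$. Therefore
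\[
m:=\int JQ'\to1,\qquad\frac{\|JQ'-m\|_q}\kappa\to\|\phi k\|_q<1,\qquad\|J'\|_2\le\frac\lambda{Ac\sqrt\delta}.
\]
For small $d$ and every $h\in\cH$,
\[
m\{\E_Fh'-\kappa\omega_F(h)\}\le\int JQ'\,h'(Q)=-\int J'\,h(Q)\le\|J'\|_2\sd_F(h).
\]
Thus $\liminf\sigma_\kappa/(c\sqrt\delta)\ge A/\lambda$. Together with Step 2, this proves \eqref{eq:growth}.

Finally, use the construction \eqref{eq:alt} with this $J$, where $\lambda_1\in(1,\lambda)$ and $\lambda_1\|\phi k\|_q<1$. The ranks move by $O(\rho\delta)=o(\delta)$. Hence $\Delta=2\theta(JQ')(V)(1+o(1))$ uniformly, and for small $d$ we have $\tau\ge d$ and $\|\Delta-\tau\|_q\le M$.

The remainder in \eqref{eq:density} is $O(\rho^2)$ on a set of measure $O(\delta)$. Also, $\|\psi\|_\infty=O(\rho)$ and $\iota\asymp\delta\rho^2$. So \eqref{eq:qmd} holds, with $\iota\le\lambda^4d^2/(4A^2c^2\delta)$. Apply Lemma \ref{lem:two} and let $\lambda\downarrow1$ to obtain (ii).
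\end{proof}

\section{Discussion}

A bound on effect heterogeneity can take the place of all moment conditions on the outcomes. It permits fixed-width intervals and fixed-power tests with finite-sample guarantees. In the two regimes we have studied, their cost is governed by the effective variance. Transforming a heavy-tailed metric, for instance by capping it, is usually thought to change the estimand. Our results show that a suitable transformation, with an explicit allowance for its bias, is an optimal way to learn the original average effect.

The experimenter must choose $M$. The lower bounds hold at distributions with no heterogeneity, so a valid design cannot avoid its cost by discovering that the effect is constant. The choice needs particular care for discrete outcomes. A small effect $\tau$ on a binary outcome has heterogeneity of order at least $|\tau|^{1/q}$, so taking $M$ proportional to $d$ would exclude the effects of interest. Theorem \ref{thm:upper}(i) holds for every $M$, but we make no efficiency claim for fixed $M$ and light tails.

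Our design was built to attain a limiting constant, and we have not simulated it. Its bands and remainder terms are likely to be conservative in moderate samples. For computation, the search in the third step can be restricted to any subfamily of $\cH_0$ that contains the caps $w_c$, $c\in\mathbb N$, without affecting validity or termination.

Two questions remain open. One is the behavior at the exceptional value of $\kappa$. The other is the smallest expected sample size at fixed error probabilities, where our bounds leave a constant between $\zeta_0^2$ and $\zeta^2$.

\begin{thebibliography}{99}

\bibitem[Armstrong(2022)]{armstrong}
Armstrong, T.~B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

\bibitem[Armstrong and Koles\'ar(2021)]{ak}
Armstrong, T.~B. and Koles\'ar, M. (2021). Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics} 12, 77--108.

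\bibitem[Athey et al.(2023)]{athey}
Athey, S., Bickel, P.~J., Chen, A., Imbens, G.~W. and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. \emph{J. R. Stat. Soc. B} 85, 1615--1638.

\bibitem[Bahadur and Savage(1956)]{bahadur}
Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

\bibitem[Bartl et al.(2021)]{bartl}
Bartl, D., Drapeau, S., Ob\l\'oj, J. and Wiesel, J. (2021). Sensitivity analysis of Wasserstein distributionally robust optimization problems. \emph{Proc. R. Soc. A} 477, 20210176.

\bibitem[Beran(1974)]{beran}
Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. \emph{Ann. Statist.} 2, 63--74.

\bibitem[Berk and Jones(1979)]{berk}
Berk, R.~H. and Jones, D.~H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. \emph{Z. Wahrsch. Verw. Gebiete} 47, 47--59.

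\bibitem[Blanchet et al.(2026)]{blanchet}
Blanchet, J., Glynn, P. and Yang, W. (2026). Extending subsampling to sequential stopping. arXiv:2609.00717.

\bibitem[Chen et al.(2026)]{chen}
Chen, X., Kiesel, J.~W. and Woody, J.~R. (2026). Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.

\bibitem[Chow and Robbins(1965)]{chow}
Chow, Y.~S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} 36, 457--462.

\bibitem[Donoho(1994)]{donoho}
Donoho, D.~L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.

\bibitem[Hickernell et al.(2013)]{hickernell}
Hickernell, F.~J., Jiang, L., Liu, Y. and Owen, A.~B. (2013). Guaranteed conservative fixed width confidence intervals via Monte Carlo sampling. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2012}, 105--128. Springer.

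\bibitem[Hoeffding(1960)]{hoeffding}
Hoeffding, W. (1960). Lower bounds for the expected sample size and the average risk of a sequential procedure. \emph{Ann. Math. Statist.} 31, 352--368.

\bibitem[Huber(1981)]{huber}
Huber, P.~J. (1981). \emph{Robust Statistics}. Wiley.

\bibitem[Ledoux et al.(2015)]{ledoux}
Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 256--306.

\bibitem[Lehmann and Romano(2005)]{lehmann}
Lehmann, E.~L. and Romano, J.~P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

\bibitem[Nordin and Schultzberg(2024)]{ns}
Nordin, M. and Schultzberg, M. (2024). Precision-based designs for sequential randomized experiments. arXiv:2405.03487.

\bibitem[Sen and Ghosh(1971)]{sen}
Sen, P.~K. and Ghosh, M. (1971). On bounded length sequential confidence intervals based on one-sample rank order statistics. \emph{Ann. Math. Statist.} 42, 189--203.

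\bibitem[Singh(1963)]{singh}
Singh, R. (1963). Existence of bounded length confidence intervals. \emph{Ann. Math. Statist.} 34, 1474--1485.

\bibitem[Stein(1945)]{stein45}
Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 243--258.

\bibitem[Stein(1956)]{stein56}
Stein, C. (1956). Efficient nonparametric testing and estimation. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1, 187--195.

\end{thebibliography}

\end{document}
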